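# Small increments of Lévy processes and the extremality of Brownian scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure jump models are commonly tested against diffusion models by comparing one statistic at two sampling frequencies. The test of Jing, Kong and Liu compares numbers of small increments, and rejects the diffusion when their ratio exceeds its Brownian value. Can jumps ever push the ratio below that value? We prove that, for every symmetric Lévy process in $\mathbb R^d$, the rescaled density $t^{d/2}p_t(0)$ is nonincreasing in $t$, and so are smoothed frequencies of small increments. Once the counts are smoothed, the Brownian value is therefore an exact lower bound for the ratio of their means, at every sample size. We determine which processes attain the bound in the limit, and show that the smoothing cannot be dropped. As a by-product, the entropy power inequality holds with constant one for the Rényi entropy of order 2 of all infinitely divisible laws, and for the orders $2,3,\dots,\infty$ of the symmetric ones.

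## 1. Introduction

Several procedures are available for deciding whether a price process needs a Brownian component. Aït-Sahalia and Jacod (2010) and Todorov and Tauchen (2010) use power variations. Jing, Kong and Liu (2012), hereafter JKL, count small increments. Kong, Liu and Jing (2015) use the realized characteristic function.

These procedures are one-sided. They presume that the Brownian value of the statistic lies at one end of its range, and this is justified by computing limits for jumps that resemble those of a stable process. For the count of small increments, we ask: *is the Brownian value really an end point of the range, whatever the jumps and whatever the sampling frequency?* There are three reasons for asking.

- Data are recorded at a fixed frequency, at which the process need not be close to any scaling limit.
- A process with irregular small jumps has no scaling limit at all, and one would like to know whether the test still points in the right direction.
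- If no jump structure can produce a small ratio, then a small ratio has some other cause, such as microstructure noise.

To state the problem precisely, suppose that $Y$ is observed at the times $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=T/n$. For an integer $k\ge 2$, write $\Delta_i^nY=Y_{t_i}-Y_{t_{i-1}}$ and $\Delta^n_{j,k}Y=Y_{t_{jk}}-Y_{t_{(j-1)k}}$. The statistic of JKL is $V_n=U(\Delta_n)/U(k\Delta_n)$, where

$$
U(\Delta_n)=\sum_{i=1}^n I(|\Delta_i^nY|\le\alpha\Delta_n^{\varpi}),\qquad
U(k\Delta_n)=\sum_{j=1}^{[n/k]} I(|\Delta_{j,k}^nY|\le\alpha(k\Delta_n)^{\varpi}),
\tag{1.1}
$$

with $\alpha>0$ and $\varpi>1/2$. JKL obtain the limit $k^{3/2-\varpi}$ when a diffusion is present, and the limit $k^{1+(1/\beta-\varpi)\wedge0}$ for a pure jump process with $\beta$-stable-like small jumps.

In this paper we show that the answer rests on an exact monotonicity property, shared by all symmetric Lévy processes in all dimensions (Theorem 1). If the indicator in (1.1) is replaced by a suitable window, such as $e^{-x^2/2}$, the answer is yes for every $n$, even with stochastic volatility and stochastic jump intensity (Theorem 2). The Brownian value is attained in the limit exactly by the processes attracted to the normal law at small times (Theorem 3). For the indicator itself, the answer is yes as $\alpha\to0$ if the increments have a bounded density, but no for fixed $\alpha$ (Theorem 4).

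Section 2 gives a motivating example and defines the smoothed statistic. The main results are in Section 3, and Section 4 compares them with earlier work. Section 5 treats the unsmoothed count, and Section 6 concerns microstructure noise. All proofs are in the Appendix.

## 2. Test statistics

### 2.1. A motivating example

Suppose that $Y$ is real-valued, with independent and stationary increments and continuous densities $p_t$, and that $k$ divides $n$. Put $g(t)=\sqrt t\,p_t(0)$, assumed positive. Then

$$
\lim_{\alpha\to0}\frac{EU(\Delta_n)}{EU(k\Delta_n)}=k^{3/2-\varpi}\,\frac{g(\Delta_n)}{g(k\Delta_n)}.
\tag{2.1}
$$

In its simplest form, then, our question is whether $g$ decreases. Table 1 gives some exact values.

**Table 1.** Values of $g(1)/g(2)$

| Model | $g(1)/g(2)$ |
|---|---|
| Brownian motion | $1$ |
| Symmetric $\beta$-stable process | $2^{1/\beta-1/2}$ |
| Variance gamma process with $Y_1$ Laplace | $\sqrt2$ |
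| Random walk with steps uniform on $[-1,1]$ | $1/\sqrt2$ |

Three observations can be made.

1. The standard pure jump models lie on the expected side of 1.
2. The last row shows that symmetry and independence are not enough. Infinite divisibility has to be used.
3. Infinite divisibility is not enough on a lattice. For the continuous-time walk $S$ with jumps $\pm1$, the analogue of $g$ is $\sqrt t\,P(S_t=0)$, which increases for small $t$.

Since a small Brownian motion plus $S$ is nearly a lattice process, the general answer is not evident from these examples.

### 2.2. Test statistics

From now on $Y$ may take values in $\mathbb R^d$. A *window* is a nonnegative function of the form

$$
K(x)=\int_{\mathbb R^d}\cos(\xi\cdot x)\,w(\xi)\,d\xi,
$$

where $w$ is an even probability density such that the sets $\{w>s\}$, $s>0$, are convex. Thus $0\le K\le K(0)=1$, and dilations of windows are windows. The function $e^{-|x|^2/2}$ is a window in every dimension. For $d=1$, so are $e^{-|x|}$, $(1+x^2)^{-1}$ and $(\sin x/x)^2$. The indicator of $[-1,1]$ is not.

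For $\varpi\ge1/2$, put $u_n=\alpha\Delta_n^\varpi$ and define

$$
U_K(\Delta_n)=\sum_{i=1}^nK\Big(\frac{\Delta_i^nY}{u_n}\Big),\qquad
U_K(k\Delta_n)=\sum_{j=1}^{[n/k]}K\Big(\frac{\Delta_{j,k}^nY}{k^\varpi u_n}\Big),\qquad
V_n^K=\frac{U_K(\Delta_n)}{U_K(k\Delta_n)}.
$$

The Brownian value is

$$
v=k^{1-d(\varpi-1/2)},
$$

which equals $k^{3/2-\varpi}$ when $d=1$.

## 3. Main results

### 3.1. Model assumptions

**Assumption 1.** $Y$ is a symmetric Lévy process in $\mathbb R^d$. That is, $Ee^{i\xi\cdot Y_t}=e^{-t\psi(\xi)}$ with

$$
\psi(\xi)=\tfrac12\,\xi\cdot\Sigma\xi+\int(1-\cos\xi\cdot x)\,\nu(dx),
\tag{3.1}
$$

where $\Sigma$ is nonnegative definite and $\nu$ is any symmetric Lévy measure.

**Assumption 2.** Conditionally on some $\sigma$-field $\mathcal G$, the increments $\Delta_1^nY,\dots,\Delta_n^nY$ are independent, symmetric and infinitely divisible.

Assumption 2 is the weaker one. It covers $\int\sigma_s\,dW_s+\int\gamma_{s-}\,dL_s$, where $W$ is a Brownian motion, $L$ is an independent symmetric Lévy process and $(\sigma,\gamma)$ is independent of $(W,L)$. It also covers independent time changes. The coefficients may be rough and may vanish. Leverage is excluded.

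Under Assumption 1 we write $p_t(0)=(2\pi)^{-d}\int e^{-t\psi(\xi)}d\xi\in(0,\infty]$. When this is finite, it is the value at $0$, and the maximum, of the continuous density of $Y_t$.

### 3.2. Finite-sample results

**Theorem 1.** *Under Assumption 1, each of the following is a nonincreasing function of $t>0$:*

1. *$F_B(t)=\int_B E\cos(\xi\cdot Y_t/\sqrt t)\,d\xi$, for any convex set $B=-B$ with nonempty interior;*
2. *$EK(Y_t/\sqrt t)$, for any window $K$;*
3. *$t^{d/2}p_t(0)$.*

*If $\nu=0$, these functions are constant. If $\nu\ne0$, they are strictly decreasing wherever they are finite.*

In particular, the limit in (2.1) is at least $k^{3/2-\varpi}$ for every symmetric Lévy process with bounded densities, with equality only for Brownian motion.

Part 3 has an information-theoretic form. For a random vector $X$ with density $f$, the Rényi entropy powers are

$$
N_q(X)=\Big(\int f^q\Big)^{-2/(d(q-1))}\quad(1<q<\infty),\qquad N_\infty(X)=\|f\|_\infty^{-2/d}.
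$$

We put $N_q(X)=0$ if $X$ has no density in $L^q$.

**Corollary 1.** *Let $X_1,X_2$ be independent infinitely divisible vectors, and let $Y$ be a Lévy process, all in $\mathbb R^d$. Suppose either that $q=2$, or that the laws are symmetric and $q\in\{2,3,\dots\}\cup\{\infty\}$. Then $N_q(Y_t)/t$ is nondecreasing in $t$, and*

$$
N_q(X_1+X_2)\ge N_q(X_1)+N_q(X_2).
\tag{3.2}
$$

*If both terms on the right are positive, equality holds if and only if $X_1$ and $X_2$ are Gaussian with proportional covariance matrices.*

We return to the counts.

**Theorem 2.** *Suppose that Assumption 2 holds. For every window $K$ and all $n\ge k$, $\alpha>0$ and $\varpi\ge1/2$:*

1. *$E[U_K(\Delta_n)\mid\mathcal G]\ge v\,E[U_K(k\Delta_n)\mid\mathcal G]$;*
2. *for all $x>0$,*
$$
P\Big(\sqrt{v\,U_K(k\Delta_n)}-\sqrt{U_K(\Delta_n)}\ge(1+\sqrt v)\,x\Big)\le2e^{-x^2}.
$$

The constant $v$ in part 1 cannot be increased. Standard Brownian motion attains it when $\varpi=1/2$, and approaches it as $\alpha\to0$ when $\varpi>1/2$, provided $k$ divides $n$.

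**Remark 1.** Symmetry is needed. Let $Y_t=t+S_t^\beta$, where $S^\beta$ is symmetric stable with index $\beta<1/2$. The tail of the stable density gives $p_t(0)\sim ct^{-\beta}$ as $t\to0$. Hence $\sqrt t\,p_t(0)\to0$, and monotonicity fails.

For Lévy processes this is repaired by differencing, as in Todorov (2015). Use $\Delta^n_{2i}Y-\Delta^n_{2i-1}Y$ in the first count and $\Delta^n_{2j,k}Y-\Delta^n_{2j-1,k}Y$ in the second. Each count then consists of independent terms governed by the symmetric exponent $2\operatorname{Re}\psi$. Our proofs use only the separate laws of the two counts. So Theorem 2, and Theorem 3 below, hold for the differenced counts of an arbitrary Lévy process.

### 3.3. Asymptotic power

We now ask when the lower bound is attained in the limit. Let $d=1$, $\Sigma=\sigma^2$ and $\psi\not\equiv0$. For $r>0$ put

$$
\bar\nu(r)=\nu(|x|>r),\qquad
\ell(r)=\sigma^2+\int(x^2\wedge r^2)\,\nu(dx),\qquad
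\kappa(r)=\frac{r^2\bar\nu(r)}{\ell(r)}\in[0,1].
$$

Thus $\kappa(r)$ is the share of the variability at scale $r$ that comes from jumps larger than $r$. Let $\kappa_*=\liminf_{r\to0}\kappa(r)$.

**Theorem 3.** *Suppose that Assumption 1 holds with $d=1$ and $\psi\not\equiv0$. Let $K(x)=e^{-x^2/2}$ and $1/2<\varpi<3/2$.*

1. *$V_n^K\to^P v$ if and only if $\kappa(r)\to0$ as $r\to0$.*
2. *There is a constant $c>0$, depending only on $k$ and $\varpi$, such that*
$$
P\big(V_n^K>v(1+c\kappa_*)\big)\longrightarrow1\qquad\text{whenever }\kappa_*>0.
$$

Consequently, any rule that rejects when $V_n^K>v+o_P(1)$ has asymptotic power 1 against every alternative with $\kappa_*>0$. No activity index, Lévy density or scaling limit is required.

**Remark 2.** For stable and tempered stable jumps of index $\beta$, $\kappa(r)\to1-\beta/2$. For variance gamma and compound Poisson processes, $\kappa(r)\to1$. If $\sigma>0$, then $\kappa(r)\to0$, whatever the jumps.

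The condition $\kappa(r)\to0$ is the criterion of Doney and Maller (2002) for attraction to the normal law as $t\to0$. It also holds for some pure jump processes, for example when $\nu(dx)=|x|^{-3}(\log|x|)^{-2}dx$ on $|x|<1/2$. By part 1, the processes attracted to the normal law are exactly those that the limit of the ratio cannot distinguish from Brownian motion.

## 4. A review of related results

The test of Aït-Sahalia and Jacod (2010) is based on a ratio of truncated power variations, whose Brownian value is $k^{1-p/2}$. The activity signature of Todorov and Tauchen (2010) is based on the untruncated ratio. For the untruncated variations, the Brownian value is again an end point.

**Corollary 2.** *Let $0<p<2$. Under Assumption 1, $t^{-p/2}E|Y_t|^p$ is nondecreasing in $t$. Under Assumption 2, if $k$ divides $n$,*

$$
E\sum_{i=1}^n|\Delta_i^nY|^p\le k^{1-p/2}\,E\sum_{j=1}^{n/k}|\Delta_{j,k}^nY|^p .
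$$

The closest earlier results known to us are the following.

- *Testing.* The test of Kong, Liu and Jing (2015) has a faster rate than that of JKL and allows leverage. In both papers, power is established for stable-like alternatives. Theorems 2 and 3 impose no such structure, and Theorem 2 is not asymptotic. We do not prove a new central limit theorem.

- *Transition densities.* Jacob et al. (2012) express $p_t(0)$ through volumes of balls in the metric $\sqrt\psi$, which gives estimates up to constants under a doubling condition. Price (2017) proves a different monotonicity, that of $p_t(x)/p_t(0)$ on finite Abelian Cayley graphs.

- *Elementary cases.* Some comparisons in Theorem 1 follow from standard inequalities. For an integer $m$, the bound $\psi(m\xi)\le m^2\psi(\xi)$ compares $t$ with $m^2t$. The bound $\psi(\xi+\eta)+\psi(\xi-\eta)\le2\psi(\xi)+2\psi(\eta)$ compares $p_t(0)$ with $p_{2t}(0)$. The first bound fails for every noninteger $m$, as $\psi(\xi)=1-\cos\xi$ shows, so Theorem 1 is not a pointwise statement about characteristic functions.

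- *Entropy power.* For general random vectors, (3.2) fails for every order other than Shannon's [Wu and Yu (2025), Theorem 7]. It holds with a factor smaller than one [Bobkov and Chistyakov (2015), Ram and Sason (2016)]. For $q=\infty$ and $d=1$ the best factor is $1/2$; see Brazitikos, Rapaport and Tkocz (2026). For scalar Gaussian scale mixtures, (3.2) follows for all $q\ge1$ from Eskenazis and Gavalakis (2024), who build on Eskenazis, Nayar and Tkocz (2018). Such mixtures are unimodal, whereas the laws in Corollary 1 may have any number of modes.

- *Monotonicity of entropy.* Shannon entropy is monotone in the central limit theorem [Artstein et al. (2004)]. For Rényi entropy, Bobkov and Marsiglietti (2018) prove monotonicity from some point on, under a sixth moment and a condition on cumulants, and show that the direction can be reversed. Corollary 1 holds at all times and needs no moments. We do not know whether it extends to noninteger orders.

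## 5. The unsmoothed count

The next result shows that the window is needed, even asymptotically. Note that $v\ge1$ when $d=1$ and $\varpi\le3/2$.

**Theorem 4.** *Let $d=1$, $k=2$, $\alpha>0$ and $1/2<\varpi\le3/2$. There exist a symmetric pure jump Lévy process with $\kappa_*>0$ and an integer $m\ge2$ such that, along $n=m^j$,*

$$
P(V_n\le0.99)\longrightarrow1.
$$

Against this process, a test that rejects for $V_n>v+o_P(1)$ has power tending to 0 along a subsequence. For $\varpi<3/2$, the Gaussian window has power tending to 1, by Theorem 3. The Lévy measure in the example is atomic, so there is no conflict with the theorems of JKL.

## 6. Discussion of microstructure noise

Theorem 2 gives a use for the left tail of the ratio. Reject Assumption 2 when

$$
\sqrt{v\,U_K(k\Delta_n)}-\sqrt{U_K(\Delta_n)}\ge(1+\sqrt v)\sqrt{\log(2/\theta)}.
\tag{6.1}
$$

This test has level at most $\theta$ for every $n$, over a null hypothesis that contains diffusions and pure jump processes alike. Noise is known to change the limits of two-scale ratios [Aït-Sahalia and Jacod (2012)], and here it moves the ratio below $v$.

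**Corollary 3.** *Let $d=1$, $K(x)=e^{-x^2/2}$ and $1/2\le\varpi<1$. Suppose that the counts are computed from $Z_{t_i}=Y_{t_i}+\varepsilon_i$, where $Y$ satisfies Assumption 1, and the $\varepsilon_i$ are i.i.d., independent of $Y$, with a fixed square integrable density. Then the probability of (6.1) tends to 1.*

Drift and leverage also violate Assumption 2. It remains open how far they can move the ratio at a fixed frequency.

## Appendix

Below, $c$ and $C$ denote positive constants that may change from line to line. For an exponent of the form (3.1), put

$$
D(\xi)=\int(1-\cos\xi\cdot x)^2\,\nu(dx),\qquad\text{so that}\qquad 0\le D\le2\psi .
$$

If $X$ has characteristic function $e^{-\psi}$, then Fubini's theorem gives, for a window $K$ and $u>0$,

$$
EK(X/u)=u^d\int w(u\xi)\,e^{-\psi(\xi)}\,d\xi .
\tag{A.1}
$$

### A.1. Proof of Theorem 1

Let $0<s<t$. In this subsection $k=t/s$ is any real number larger than 1. The exponent $\tilde\psi=s\psi(\cdot/\sqrt s)$ has the form (3.1), and

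$$
F_B(s)=\int_Be^{-\tilde\psi(\xi)}\,d\xi,\qquad
F_B(t)=k^{d/2}\int_{B/\sqrt k}e^{-k\tilde\psi(\xi)}\,d\xi .
$$

Proposition 1 below, applied to $\tilde\psi$, gives $F_B(t)\le F_B(s)$.

For each $x\ne0$, the set $\{\xi:\cos\xi\cdot x=1\}$ is Lebesgue null. So if $\nu\ne0$, Fubini's theorem shows that the function $D$ of $\tilde\psi$ is positive almost everywhere. The inequality is then strict whenever $F_B(s)<\infty$. If $\nu=0$, the law of $Y_t/\sqrt t$ does not depend on $t$.

Part 3 is the case $B=\mathbb R^d$. Part 2 follows from

$$
EK(Y_t/\sqrt t)=\int_0^\infty F_{\{w>a\}}(t)\,da,
$$

because each set $\{w>a\}$ has finite measure and either is null or has nonempty interior. $\square$

It remains to prove Proposition 1. The idea is to write $e^{-\psi}$ as an average of products of squared cosines. Each squared cosine is a sum of log-concave arches, and we narrow every arch about its own center. Define

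$$
\rho(y)=\cos^2(y/2)\,I(|y|<\pi),\qquad
\rho_\lambda(y)=\sum_{m\in\mathbb Z}\rho\big(\lambda(y-2\pi m)\big),\quad\lambda\ge1 .
$$

The function $\rho$ is even and log-concave. The function $\rho_\lambda$ is $2\pi$-periodic and equals $\rho(\lambda y)$ on $[-\pi,\pi]$. In particular, $\rho_1(y)=\cos^2(y/2)$.

Lemma 1 says that narrowing reduces the integral by a factor of at least $\lambda^d$. Lemma 2 says that narrowing has less effect than multiplying time by $\lambda^2$.

**Lemma 1.** *Let $h\ge0$ be even, log-concave and integrable on $\mathbb R^d$. For any $N\ge0$, $x_1,\dots,x_N\in\mathbb R^d$ and $\lambda\ge1$,*

$$
\lambda^d\int h(\lambda\xi)\prod_{j=1}^N\rho_\lambda(\xi\cdot x_j)\,d\xi\le\int h(\xi)\prod_{j=1}^N\rho_1(\xi\cdot x_j)\,d\xi .
$$

*Proof.* For $N=0$ there is equality. For $N\ge1$ and $a\in\mathbb R^N$, let

$$
H(a)=\int h(\xi)\prod_{j=1}^N\rho(\xi\cdot x_j-a_j)\,d\xi .
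$$

The integrand is log-concave in $(\xi,a)$. By Prékopa (1973), integrating a log-concave function over some of its variables gives a log-concave function of the others. So $H$ is log-concave. The substitution $\xi\mapsto-\xi$ shows that $H$ is even. Since $a$ is a convex combination of $\lambda a$ and $-\lambda a$, we get $H(\lambda a)\le H(a)$, as in the inequality of Anderson (1955).

Now expand the sums defining $\rho_\lambda$ and $\rho_1$, and substitute $\xi$ for $\lambda\xi$ on the left. The left side of the lemma becomes $\sum_{m\in\mathbb Z^N}H(2\pi\lambda m)$, and the right side becomes $\sum_{m\in\mathbb Z^N}H(2\pi m)$. The inequality holds term by term. $\square$

**Lemma 2.** *For all real $k\ge1$ and $y\in\mathbb R$,*

$$
2\big(1-\rho_{\sqrt k}(y)\big)\le k(1-\cos y)-\frac{k-1}{6}(1-\cos y)^2 .
$$

*Proof.* By periodicity and symmetry, we may take $y=2z$ with $0\le z\le\pi/2$. Then $1-\rho_{\sqrt k}(y)=f(k)$, where

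$$
f(k)=\sin^2\big(\min\{\sqrt k\,z,\pi/2\}\big).
$$

If $\sqrt k\,z<\pi/2$, concavity of the sine on $[0,\pi]$ gives

$$
f'(k)=\frac{z\sin(2\sqrt k\,z)}{2\sqrt k}\le z\sin z\cos z .
$$

Otherwise $f'(k)=0$, and the same bound holds.

Next, $z\cos z\le\sin z-\frac13\sin^3z$. Indeed, the difference of the two sides vanishes at $0$ and has derivative $\sin z\,(z-\sin z\cos z)\ge0$. Integrating $f'$ from $1$ to $k$ therefore gives

$$
f(k)\le k\sin^2z-\frac{k-1}{3}\sin^4z .
$$

Since $2\sin^2z=1-\cos y$, the lemma follows. $\square$

**Proposition 1.** *Let $\psi$ have the form (3.1), let $B=-B$ be convex with nonempty interior, and let $k\ge1$ be real. Then*

$$
k^{d/2}\int_{B/\sqrt k}\exp\Big\{-k\psi(\xi)+\frac{k-1}{6}D(\xi)\Big\}\,d\xi\le\int_Be^{-\psi(\xi)}\,d\xi .
\tag{A.2}
$$

*Proof.* The boundary of $B$ is null, so we may take $B$ open. Suppose first that $B$ is bounded and $\nu$ is finite. Let $x_1,\dots,x_N$ be the points of a Poisson random measure with intensity $2\nu$. For every $\lambda\ge1$,

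$$
E\prod_{j=1}^N\rho_\lambda(\xi\cdot x_j)=\exp\Big\{-2\int\big(1-\rho_\lambda(\xi\cdot x)\big)\,\nu(dx)\Big\}.
$$

Apply Lemma 1 with $\lambda=\sqrt k$ and $h(\xi)=I(\xi\in B)e^{-\xi\cdot\Sigma\xi/2}$, and take expectations. Since $2(1-\rho_1(y))=1-\cos y$, the right side becomes $\int_Be^{-\psi}$. By Lemma 2, the left side becomes at least the left side of (A.2).

For general $\nu$, apply this to the restriction of $\nu$ to $\{|x|>\delta\}$ and let $\delta\to0$. Both integrands converge pointwise, and both are at most 1 because $D\le2\psi$. Bounded convergence gives (A.2). For unbounded $B$, intersect $B$ with growing balls centered at the origin and use monotone convergence. $\square$

### A.2. Proof of Theorem 2

We work conditionally on $\mathcal G$ and write $u=u_n$. Let $X_1,\dots,X_k$ be the increments in one block, with exponents $\psi_1,\dots,\psi_k$.

The arithmetic–geometric mean inequality gives $e^{-\sum_i\psi_i}\le k^{-1}\sum_ie^{-k\psi_i}$. Also $w(k^\varpi u\xi)\le w(\sqrt k\,u\xi)$, because the sets $\{w>s\}$ are symmetric and convex. By (A.1),

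$$
EK\Big(\frac{X_1+\dots+X_k}{k^\varpi u}\Big)
\le\frac1v\sum_{i=1}^k(\sqrt k\,u)^d\int w(\sqrt k\,u\xi)\,e^{-k\psi_i(\xi)}\,d\xi
\le\frac1v\sum_{i=1}^kEK\Big(\frac{X_i}{u}\Big).
$$

The last step is Theorem 1(2), for the window $K(\cdot/u)$ and the Lévy process with exponent $\psi_i$, at the times $k$ and $1$. Summing over the blocks proves part 1, since any remaining terms of $U_K(\Delta_n)$ are nonnegative.

For part 2 we use the square root form of the Chernoff bound, which goes back to Okamoto (1958). Let $S$ be a sum of independent $[0,1]$-valued variables, with mean $\mu>0$. Then $Ee^{\tau S}\le\exp\{\mu(e^\tau-1)\}$ for all real $\tau$. For $s>0$, take $e^\tau=\sqrt{s/\mu}$ and use $\tau\ge1-e^{-\tau}$. This gives

$$
\mu(e^\tau-1)-\tau s\le-(\sqrt s-\sqrt\mu)^2 .
$$

Hence each of the events $\{\sqrt S\ge\sqrt\mu+x\}$ and $\{\sqrt S\le\sqrt\mu-x\}$ has probability at most $e^{-x^2}$. (The case $x=\sqrt\mu$ follows by letting $s\to0$.)

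Let $\mu_1\ge v\mu_k>0$ be the conditional means of the two counts. Outside an event of probability at most $2e^{-x^2}$,

$$
\sqrt{U_K(\Delta_n)}>\sqrt{\mu_1}-x\ge\sqrt{v\mu_k}-x>\sqrt{vU_K(k\Delta_n)}-(1+\sqrt v)x .\qquad\square
$$

### A.3. Proof of Theorem 3

Put

$$
\Psi_n(\xi)=\Delta_n\psi(\xi)+\tfrac12u_n^2\xi^2,\qquad
\Phi_n(\xi)=k\Delta_n\psi(\xi)+\tfrac12k^{2\varpi}u_n^2\xi^2,\qquad
R_n=\frac{\int e^{-\Psi_n}}{\sqrt k\int e^{-\Phi_n}} .
$$

By (A.1),

$$
EU_K(\Delta_n)=\frac{nu_n}{\sqrt{2\pi}}\int e^{-\Psi_n},\qquad
EU_K(k\Delta_n)=\frac{[n/k]\,k^\varpi u_n}{\sqrt{2\pi}}\int e^{-\Phi_n}.
$$

Since $\psi(\xi)\le C(1+\xi^2)$ and $u_n^2=o(\Delta_n)$, both integrals are at least $c\Delta_n^{-1/2}$. Both means are thus at least $c\Delta_n^{\varpi-3/2}$, which tends to infinity. The variance of each count is at most its mean, so

$$
\frac{V_n^K}{vR_n}\to^P1 .
\tag{A.3}
$$

The function $(u_n^2+\Delta_n\ell(r))/r^2$ is continuous and decreases strictly from $\infty$ to $0$. Let $b_n$ be the point where it equals 1, so that

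$$
u_n^2+\Delta_n\ell(b_n)=b_n^2 .
\tag{A.4}
$$

For each fixed $r$ this function decreases to $0$ in $n$, and hence $b_n\downarrow0$. Define

$$
\epsilon_n=\frac{u_n^2}{b_n^2}+\Delta_n\int\Big(1\wedge\frac{x^4}{b_n^4}\Big)\nu(dx).
$$

By (A.4), $\epsilon_n\le1$. Lemma 3 below shows that $\epsilon_n\le C\log R_n$, where $C$ depends only on $k$ and $\varpi$.

*Part 2.* Write $s_n=u_n^2/b_n^2$. By (A.4), $\Delta_n\bar\nu(b_n)=(1-s_n)\kappa(b_n)$. Therefore

$$
\epsilon_n\ge s_n+(1-s_n)\kappa(b_n)\ge\kappa(b_n).
$$

So $\liminf R_n\ge1+\kappa_*/C$, and (A.3) gives the claim with $c=1/(2C)$.

*Part 1.* Sufficiency follows from (A.3) and Lemma 4 below. Conversely, suppose that $V_n^K\to^Pv$. Then $R_n\to1$, so $\epsilon_n\to0$. For $b_n/2\le r\le b_n$ we have $\Delta_n\bar\nu(r)\le16\epsilon_n$, and

$$
\Delta_n\ell(r)\ge\Delta_n\ell(b_n)-b_n^2\Delta_n\bar\nu(r)\ge b_n^2(1-17\epsilon_n).
$$

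Hence $\kappa(r)\le16\epsilon_n/(1-17\epsilon_n)$ on $[b_n/2,b_n]$ for large $n$. The same display gives $\Delta_{n+1}\ell(b_n/2)>(b_n/2)^2$ for large $n$, so $b_{n+1}>b_n/2$. The intervals $[b_n/2,b_n]$ thus cover all small $r>0$, and $\kappa(r)\to0$. $\square$

**Lemma 3.** *We have $\epsilon_n\le C\log R_n$, where $C$ depends only on $k$ and $\varpi$.*

*Proof.* We drop the index $n$. Let $\mu$ be the probability measure with density proportional to $e^{-\Phi}$, and let $G(\xi)=\Delta D(\xi)+u^2\xi^2$.

Apply Proposition 1 to $\Psi$, whose Lévy measure is $\Delta\nu$, with $B=\mathbb R$. Since $\Phi-k\Psi=\frac12(k^{2\varpi}-k)u^2\xi^2$, we obtain

$$
\int e^{c_1G}\,d\mu\le R,\qquad c_1=\min\Big\{\frac{k-1}6,\frac{k^{2\varpi}-k}2\Big\}>0 .
$$

By Jensen's inequality,

$$
c_1\int G\,d\mu\le\log R .
\tag{A.5}
$$

As $\epsilon\le1$, we may assume that $R\le2$. From $\Phi\ge2\Psi$ we get

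$$
\int e^{\Phi/2}d\mu\le\int e^{\Phi-\Psi}d\mu=\sqrt k\,R\le2\sqrt k .
$$

By Markov's inequality, the set $A=\{\Phi\le\log(16k)\}$ has $\mu(A)\ge1/2$.

Fix $\eta\in[0,1/b]$. By (A.4) and $1-\cos y\le2(1\wedge y^2)$, we have $\Psi(\eta)\le2$, and hence $\Phi(\eta)\le2k^{2\varpi}$. The inequality $|\sin(y\pm z)|\le|\sin y|+|\sin z|$ implies, for all $\xi$,

$$
\Phi(\xi+\eta)\le2\Phi(\xi)+2\Phi(\eta),\qquad G(\eta)\le8G(\xi)+8G(\xi+\eta).
$$

Put $M=2\log(16k)+4k^{2\varpi}$. For $\xi\in A$, the first inequality gives $e^{-\Phi(\xi)}\le1\le e^Me^{-\Phi(\xi+\eta)}$. Integrating the second over $A$ with respect to $\mu$, and using (A.5), we find

$$
\tfrac12G(\eta)\le8(1+e^M)\int G\,d\mu\le C\log R .
$$

Finally, average over $\eta\in[0,1/b]$. The average of $G$ is

$$
\frac{u^2}{3b^2}+\Delta\int\!\!\int_0^1\big(1-\cos(sx/b)\big)^2\,ds\,\nu(dx).
$$

The function $y\mapsto\int_0^1(1-\cos sy)^2ds$ is continuous and positive for $y\ne0$. It is asymptotic to $y^4/20$ at $0$ and tends to $3/2$ at infinity. It is therefore at least $c(1\wedge y^4)$, and the average of $G$ is at least $c\epsilon$. $\square$

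**Lemma 4.** *If $\kappa(r)\to0$ as $r\to0$, then $R_n\to1$.*

*Proof.* We have $\ell(r)=\sigma^2+\int_0^r2s\bar\nu(s)\,ds$, so $(\log\ell)'(r)=2\kappa(r)/r$ almost everywhere. Hence $\ell$ is slowly varying at $0$.

Fix $\delta\in(0,1)$, and split the integral in (3.1) at $r=\delta/|\xi|$. This gives

$$
\Big(1-\frac{\delta^2}{12}\Big)(1-\kappa(r))\le\frac{2\psi(\xi)}{\xi^2\ell(r)}\le1+\frac{4\kappa(r)}{\delta^2}.
$$

Letting $|\xi|\to\infty$ and then $\delta\to0$ shows that $\psi(\xi)\sim\frac12\xi^2\ell(1/|\xi|)$. So $\psi$ is regularly varying at infinity, with index 2.

Choose $a_n\to\infty$ with $\Delta_n\psi(a_n)=1/2$. Then $\Delta_n\psi(a_n\xi)\to\xi^2/2$ for each $\xi$. Also $a_n=O(\Delta_n^{-1/2-\chi})$ for every $\chi>0$, so $u_na_n\to0$.

By Potter's bound [Bingham, Goldie and Teugels (1987), Theorem 1.5.6], $\psi(a\xi)/\psi(a)\ge|\xi|/2$ for all large $a$ and all $|\xi|\ge1$. Dominated convergence now yields

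$$
a_n^{-1}\int e^{-\Psi_n}\to\sqrt{2\pi},\qquad a_n^{-1}\int e^{-\Phi_n}\to\sqrt{2\pi/k}.\qquad\square
$$

### A.4. Proof of Theorem 4

Let $S$ be the symmetric walk with jumps $\pm1$ at total rate 1. By the local limit theorem, $P(S_t=i)\sim(2\pi t)^{-1/2}$ for each fixed integer $i$. So, as $L\to\infty$,

$$
\frac{2P(S_L=0)}{P(|S_{2L}|\le1)}\longrightarrow\frac{2\sqrt2}{3}<0.95 .
$$

Fix $L$ such that the left side is below $0.95$, and fix $a\in(\alpha,2^\varpi\alpha)$. For an integer $m\ge2$, let $Y$ have $\sigma=0$ and

$$
\nu=\frac L{2T}\sum_{j\ge1}m^j(\delta_{h_j}+\delta_{-h_j}),\qquad h_j=a(Tm^{-j})^\varpi .
$$

This is a Lévy measure because $\varpi>1/2$. For $h_{j+1}\le r<h_j$,

$$
\bar\nu(r)\ge\frac{Lm^j}T,\qquad\int_{|x|\le r}x^2\,\nu(dx)\le\frac{r^2Lm^{j+1}}{T(1-m^{1-2\varpi})}.
$$

Hence $\kappa_*>0$.

Let $n=m^j$ and $s\in\{1,2\}$. Separate the jumps of size $h_j$ from the smaller and the larger ones. In law,

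$$
Y_{s\Delta_n}/h_j=S_{sL}+\zeta+\zeta',\qquad
E\zeta^2\le\frac{2L}{m^{2\varpi-1}-1},\qquad P(\zeta'\ne0)\le\frac{2L}{m-1}.
$$

Take $0<\chi<\min\{1-\alpha/a,\ 2^\varpi\alpha/a-1\}$. Then $P(|\zeta+\zeta'|>\chi)\le\eta_m$, where $\eta_m$ does not depend on $j$ and tends to $0$ as $m\to\infty$. It follows that

$$
P(|Y_{\Delta_n}|\le\alpha\Delta_n^\varpi)\le P(S_L=0)+\eta_m,\qquad
P(|Y_{2\Delta_n}|\le\alpha(2\Delta_n)^\varpi)\ge P(|S_{2L}|\le1)-\eta_m .
$$

Fix $m$ so large that the second bound is positive and twice the ratio of the two bounds is below $0.96$. By Chebyshev's inequality, $U(\Delta_n)/n$ and $U(2\Delta_n)/[n/2]$ differ from these two probabilities by $o_P(1)$. Hence $V_n\le0.96+o_P(1)$ along $n=m^j$. $\square$

### A.5. Proofs of the corollaries

*Proof of Corollary 1.* Convolution with a probability measure does not increase $L^q$ norms. So (3.2) holds if either term on the right vanishes, and we assume that both are positive. For the same reason, $N_q(Y_s)>0$ implies $N_q(Y_t)>0$ for $t>s$.

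*Case (i): $q=\infty$.* Let $X$ have exponent $\psi$ of the form (3.1) and a bounded density $f$. The quantity $(2\pi)^{-d}\int e^{-\psi(\xi)-\delta|\xi|^2}d\xi$ is a Gaussian average of $f$, and so is at most $\|f\|_\infty$. Letting $\delta\to0$ and using Fourier inversion, we get

$$
\|f\|_\infty=(2\pi)^{-d}\int e^{-\psi}.
$$

The monotonicity of $N_\infty(Y_t)/t$ is therefore Theorem 1(3).

For (3.2) we use Hölder's inequality in the manner of Haagerup (1981) and Ball (1986). Let $N=N_\infty(X_1)+N_\infty(X_2)$ and $\tau_i=N_\infty(X_i)/N$. Theorem 1(3), at the times $1/\tau_i$ and $1$, gives

$$
\int\frac{e^{-\psi_1-\psi_2}}{(2\pi)^d}
\le\prod_{i=1}^2\Big(\int\frac{e^{-\psi_i/\tau_i}}{(2\pi)^d}\Big)^{\tau_i}
\le\prod_{i=1}^2\Big(\frac{\tau_i}{N_\infty(X_i)}\Big)^{d\tau_i/2}=N^{-d/2}.
$$

This is (3.2). Equality in the second step forces both Lévy measures to vanish. Equality in the first forces $\psi_1/\tau_1=\psi_2/\tau_2$.

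*Case (ii): $q$ is an integer.* For independent copies $X^{(1)},\dots,X^{(q)}$ of an infinitely divisible vector $X$, put

$$
X^*=(X^{(1)}-X^{(q)},\dots,X^{(q-1)}-X^{(q)})\in\mathbb R^{d(q-1)} .
$$

This vector is infinitely divisible. It is symmetric if $X$ is symmetric or $q=2$. If $X$ has density $f\in L^q$, then $X^*$ has the density

$$
(y_1,\dots,y_{q-1})\mapsto\int f(z)\prod_{i<q}f(z+y_i)\,dz .
$$

By Hölder's inequality and the continuity of translations in $L^q$, this density is continuous and attains its maximum $\int f^q$ at the origin. Thus $N_q(X)=N_\infty(X^*)$, the right side being computed in dimension $d(q-1)$.

Now $(X_1+X_2)^*$ has the law of $X_1^*+X_2^*$ with independent summands, and $Y^*$ is a Lévy process. So both assertions follow from case (i). If equality holds in (3.2), then $X_1^*$ and $X_2^*$ have no Lévy measure and have proportional covariances. Their first components show that the same is true of $X_1$ and $X_2$.

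Conversely, in both cases, $N_q$ of a Gaussian law is a constant multiple of $(\det\Sigma)^{1/d}$, which is additive over proportional matrices. $\square$

*Proof of Corollary 2.* For $0<p<2$,

$$
|x|^p=c_p\int_0^\infty(1-e^{-s|x|^2})\,s^{-1-p/2}\,ds .
$$

The first claim follows from Theorem 1(2). For the second, apply Theorem 2(1) with the Gaussian window and $\varpi=1/2$, so that $v=k$. Varying $\alpha$, we get for every $s>0$

$$
\sum_{i=1}^nE\big(1-e^{-s|\Delta_i^nY|^2}\big)\le k\sum_{j=1}^{n/k}E\big(1-e^{-s|\Delta_{j,k}^nY|^2/k}\big).
$$

Integrate against $c_ps^{-1-p/2}ds$. $\square$

*Proof of Corollary 3.* Let $\varphi$ be the characteristic function of the noise. By Plancherel's theorem, $c_0=(2\pi)^{-1/2}\int|\varphi|^2$ is positive and finite. By dominated convergence,

$$
EK\Big(\frac{\Delta_i^nZ}{u_n}\Big)=\frac{u_n}{\sqrt{2\pi}}\int e^{-u_n^2\xi^2/2-\Delta_n\psi(\xi)}|\varphi(\xi)|^2d\xi\sim c_0u_n .
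$$

Hence $EU_K(\Delta_n)\sim c_0nu_n\to\infty$, and likewise $EU_K(k\Delta_n)\sim c_0k^{\varpi-1}nu_n$. The terms of each count are 1-dependent and lie in $[0,1]$, so each variance is at most three times the mean. Since $vk^{\varpi-1}=\sqrt k$, the left side of (6.1) equals $(k^{1/4}-1+o_P(1))\sqrt{c_0nu_n}$, which tends to infinity in probability. $\square$
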